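\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newtheorem{assumption}[definition]{Assumption}

\newcommand{\G}{\overrightarrow{\mathcal G}}
\newcommand{\E}{\mathcal E}
\newcommand{\V}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\dR}{\overrightarrow{R}}
\DeclareMathOperator{\IM}{im}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Admissibility in directed formation control: hyperbolicity and combinatorial criteria beyond the acyclic case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the admissibility conditions of Theran, Zelazo, Dewar and Schulze, which are generic necessary conditions for local exponential stability of the directed distance-based formation controller. In every dimension, and for all positive edge gains, we show that admissible orientations are strongly admissible. This was known for acyclic orientations, and it implies that every generically rigid graph has a strongly admissible orientation. For arbitrary orientations of rigid graphs in dimensions two and three, we characterize weak admissibility by conditions on the vertices of small out-degree, and admissibility for generic gains by an additional count in the rigidity matroid. The second criterion holds for all positive gains on a class that contains the acyclic orientations and the orientations of minimally rigid graphs. Outside this class it can fail for unit gains in dimension three. Finally, in the plane, every admissible orientation of a minimally rigid graph has a nonempty open set of targets at which the controller is locally exponentially stable for all positive gains.
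\end{abstract}

\section{Introduction}

In distance-based formation control, a team of agents has to reach a shape that is described by the lengths of the edges of a graph. If both ends of each edge act on its length error, the closed loop is a gradient flow, and infinitesimal rigidity of the target is enough for local convergence \cite{Krick}. Under \emph{directed sensing} only the tail of an edge acts. The linearization is then not symmetric, and rigidity no longer decides stability.

The classical graph-theoretic notions for directed formations are \emph{persistence} \cite{Hendrickx} and, in higher dimensions, \emph{structural persistence} \cite{Yu07}. They do not refer to a feedback law. For minimally persistent planar formations, stabilizing laws were designed in \cite{Yu09,Summers}. These works prove that certain minors of the rigidity matrix are generically nonzero, and then tune the agents' gains to the target.

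Theran, Zelazo, Dewar and Schulze \cite{TZDS}, continuing \cite{TZS}, fixed the feedback law and showed that its local exponential stability is decided by the spectrum of a linear operator on edge space. An orientation is \emph{weakly admissible}, \emph{admissible} or \emph{strongly admissible} if, at generic targets, this operator has maximal rank, is invertible on the feasible edge directions, or is hyperbolic on them. They proved that every generically rigid graph has an admissible orientation \cite[Thm.~IV.4]{TZDS}. For acyclic orientations they proved that the three notions coincide, imply stability at generic targets, and have a combinatorial description \cite[Thms.~IV.7 and IV.11]{TZDS}. They left open the description for general orientations, the classes on which the notions coincide, and whether strong admissibility guarantees an open set of stable targets. We therefore ask:
\begin{center}
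\emph{How much of the acyclic theory remains true when the orientation has directed cycles?}
\end{center}

Our first result is that the top two levels of the hierarchy always agree. In every dimension, for every orientation of a rigid graph and all positive gains, admissibility implies strong admissibility (Theorem~\ref{thm:strong}). The existence theorem of \cite{TZDS} thus holds with the strongest of the three conclusions.

We then give combinatorial criteria in dimensions two and three. Weak admissibility depends only on the vertices of out-degree less than the dimension and on their out-neighbors (Theorem~\ref{thm:weak}). In space there is an obstruction, which we call a \emph{sliding pair}, that structural persistence does not detect. For generic gains, admissibility is weak admissibility together with a Hall-type count in the rigidity matroid (Theorem~\ref{thm:core}).

The same criterion is exact for all positive gains, including the unit gains of \cite[Sec.~IV]{TZDS}, on a class containing all acyclic orientations and all orientations of minimally rigid graphs (Theorem~\ref{thm:lean}). We do not characterize unit-gain admissibility outside this class. There the criterion is still necessary, but an example shows that in dimension three it is not sufficient.

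Finally, in the plane, we show that the count holds exactly when some positive gains are stabilizing on a nonempty open set of targets. On the class just mentioned, one open set works for all positive gains (Theorem~\ref{thm:stable}). This answers the question about stable targets for these planar controllers.

\paragraph*{Notations}
The image, kernel and rank of a matrix $A$ are $\IM A$, $\ker A$ and $\rk A$, and $A\succ0$ means that $A$ is symmetric positive definite. We call $A$ \emph{positive stable} if $-A$ is Hurwitz. An edge with tail $i$ and head $j$ is written $ij$ or $i\to j$. The out-degree of $i$ is $\deg^+(i)$, and $\E^+(Y)$ is the set of edges with tail in $Y$. A statement holds for \emph{generic} values of a parameter if it holds outside a proper algebraic set. For rational gains, our exceptional sets of targets are defined over $\mathbb Q$, as in \cite{TZDS}.

\section{The Directed Controller\\ and Its Edge Operator}

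The following assumption is in force throughout.

\begin{assumption}\label{as}
$\G=(\V,\E)$ is an orientation of a simple, generically $d$-rigid graph with $n\ge d+1$ vertices. The gains $w=(w_e)_{e\in\E}$ are positive.
\end{assumption}

In particular, $\G$ has no directed cycle of length two. Put
\[
D=\tbinom{d+1}{2},\qquad N=dn-D,\qquad W=\diag(w).
\]
For a target with squared edge lengths $m^*$, the \emph{directed controller} is
\begin{equation}\label{eq:ctrl}
\dot p_i=\sum_{j:\,i\to j}w_{ij}\bigl(\|p_i-p_j\|^2-m^*_{ij}\bigr)(p_j-p_i).
\end{equation}
From now on $p\in(\R^d)^n$ denotes the target. The row $ij$ of the rigidity matrix $R=R(p)$ has $p_i-p_j$ in block $i$ and $p_j-p_i$ in block $j$. The matrix $\dR$ keeps only the block of the tail. The \emph{edge operator} and the \emph{node operator} are
\[
Z=R\dR^\top W,\qquad L=\dR^\top WR.
\]
(We drop a factor $2$ that appears in \cite{TZDS}.) Explicitly,
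\begin{equation}\label{eq:L}
(Lu)_i=\sum_{j:\,i\to j}w_{ij}\langle p_i-p_j,u_i-u_j\rangle(p_i-p_j).
\end{equation}
A subscript $B\subseteq\E$ refers to the spanning subgraph with edge set $B$, which we identify with $B$.

An \emph{infinitesimal isometry} is a vector field $u(x)=Ax+b$ with $A$ skew-symmetric. At a generic target, $M:=\ker R$ is the $D$-dimensional space of vectors $(u(p_i))_{i\in\V}$ given by such fields, and $T:=\IM R$ has dimension $N$. Since $ZR=RL$, the restriction $Z|_T$ is similar to the map $\bar L$ that $L$ induces on $\R^{dn}/M$. As $\rk Z\le N$ for every $p$, we can write
\[
\det(xI-Z)=x^{|\E|-N}\chi(x,p),
\]
where $\chi$ is a polynomial that is monic of degree $N$ in $x$. At generic targets it is the characteristic polynomial of $Z|_T$.

The controller is \emph{locally exponentially stable} at $p$ if trajectories starting near $p$ converge exponentially to nearby configurations congruent to $p$. By \cite[Thm.~II.7]{TZDS}, at a regular target, and so at a generic one, this happens if and only if $Z|_T$ is positive stable.

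\begin{definition}[Admissibility {\cite[Def.~III.1]{TZDS}}]
For given gains, $\G$ is \emph{weakly admissible} if $\rk Z=N$ at generic targets, \emph{admissible} if $Z|_T$ is invertible at generic targets, and \emph{strongly admissible} if $Z|_T$ has no eigenvalue on the imaginary axis at generic targets.
\end{definition}

Admissibility says that $\chi(0,p)$ is not the zero polynomial. Weak admissibility does not depend on the gains.

The \emph{defect} of a vertex is $\delta_i=\max\{0,d-\deg^+(i)\}$, and $\delta(\G)=\sum_i\delta_i$. A vertex is \emph{defective} if $\delta_i>0$, and a \emph{leader} if $\deg^+(i)=0$. Let $S_i$ consist of $i$ and its out-neighbors, and set
\[
U_i=\spn\{p_j-p_i:j\in S_i\},\qquad U=\bigoplus_{i\in\V}U_i=\IM\dR^\top .
\]
At a generic target, $U_i$ has codimension $\delta_i$ in $\R^d$.

\section{Generic Hyperbolicity}

For general families of matrices, hyperbolicity is not a generic property, since a pair of eigenvalues can stay on the imaginary axis over an open set of parameters. Our first main result excludes this for admissible directed controllers.

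\begin{theorem}[Admissibility implies strong admissibility]\label{thm:strong}
Let Assumption~\ref{as} hold, with $d$ arbitrary. If $\G$ is admissible for the gains $w$, then at generic targets there is no $\lambda\in\mathbb C$ such that $\lambda$ and $-\lambda$ are both eigenvalues of $Z|_T$. In particular, $\G$ is strongly admissible for the gains $w$.
\end{theorem}

The proof flattens the target onto each coordinate axis in turn. Write $p=(p^1,\dots,p^d)$, where $p^k\in\R^n$ lists the $k$th coordinates. The entries of $Z$ are multiples of inner products of edge vectors, so
\begin{equation}\label{eq:split}
Z(p)=Z_1(p^1)+\dots+Z_1(p^d),
\end{equation}
where $Z_1(s)$ is the edge operator of the one-dimensional configuration $s$. We need two lemmas.

\begin{lemma}\label{lem:root}
If $\G$ is admissible for some gains, then some vertex can be reached from every vertex by a directed path.
\end{lemma}

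\begin{lemma}\label{lem:line}
Suppose that some vertex can be reached from every vertex, and that $s\in\R^n$ has distinct entries. Then the nonzero eigenvalues of $Z_1(s)$ have positive real part. Moreover, there is a constant $C$ such that $\|(\lambda I-Z_1(s))^{-1}\|\le C/|\lambda|$ for all sufficiently small $\lambda\in\mathbb C\setminus\{0\}$.
\end{lemma}

Both are proved in Appendix~\ref{app:root}.

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
We show that the resultant of $\chi(x,p)$ and $\chi(-x,p)$ with respect to $x$ is a nonzero polynomial in $p$. This gives the first claim. The second follows because the spectrum of a real operator is closed under conjugation.

Suppose that the resultant vanishes identically. By Gauss's lemma, the two polynomials have a common factor $f\in\R[x,p]$ that is monic of some degree $k\ge1$ in $x$. Give $x$ weight two and the coordinates of $p$ weight one. Then $\chi$ is homogeneous, and hence so is its factor $f$. Thus $f_0(p):=f(0,p)$ is homogeneous of degree $2k$. It is nonzero, because it divides $\chi(0,p)$.

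Fix $p$ such that $p^1$ has distinct entries, and let $p_\varepsilon=(p^1,\varepsilon p^2,\dots,\varepsilon p^d)$. By \eqref{eq:split},
\[
Z(p_\varepsilon)=Z_1(p^1)+\varepsilon^2Z',
\]
with $Z'$ independent of $\varepsilon$. Lemma~\ref{lem:root} allows us to apply Lemma~\ref{lem:line} to $Z_1(p^1)$. At $\varepsilon=0$, each root $\lambda$ of $f(\cdot,p_\varepsilon)$ has the property that $\lambda$ and $-\lambda$ are both eigenvalues of $Z_1(p^1)$, and so $\lambda=0$. Hence all $k$ roots of $f(\cdot,p_\varepsilon)$ tend to zero with $\varepsilon$.

For small $\varepsilon$, let $\lambda$ be a nonzero root, and let $v$ be a corresponding eigenvector of $Z(p_\varepsilon)$. Then
\[
v=\varepsilon^2(\lambda I-Z_1(p^1))^{-1}Z'v,
\]
which gives $|\lambda|\le C\|Z'\|\varepsilon^2$. Multiplying the roots, we obtain
\[
f_0(p^1,\varepsilon p^2,\dots,\varepsilon p^d)=O(\varepsilon^{2k}).
\]
This holds for a dense set of $p$. Therefore every monomial of $f_0$ has degree at least $2k$ in $(p^2,\dots,p^d)$. Its total degree is $2k$, so $f_0$ does not involve $p^1$.

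The same argument applies to the other coordinate axes. Hence $f_0$ is constant, which is impossible for a nonzero homogeneous polynomial of degree $2k>0$.
\end{proof}

\begin{corollary}[Strongly admissible orientations exist]
In every dimension $d$, every generically $d$-rigid graph with at least $d+1$ vertices has an orientation that is strongly admissible for unit gains. For orientations of minimally $d$-rigid graphs, the three admissibility notions coincide.
\end{corollary}

\begin{proof}
By \cite[Thm.~IV.4]{TZDS}, some orientation is admissible for unit gains, and Theorem~\ref{thm:strong} applies to it. If the graph is minimally rigid, then $T=\R^{|\E|}$, so weak admissibility is the same as admissibility.
\end{proof}

\section{Combinatorial Criteria for Admissibility}

Two notions remain to be described. We start with the weaker one.

\subsection{Weak admissibility}

Since $\IM Z=R(U)$, weak admissibility says that $U+M=\R^{dn}$ at generic targets. (A transversality condition of this kind also appears in \cite{ZT}.) Equivalently, the natural map
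\begin{equation}\label{eq:Phi}
\Phi:M\longrightarrow\bigoplus_{i:\,\delta_i>0}\R^d/U_i
\end{equation}
is generically onto. Its domain has dimension $D$, and its codomain has dimension $\delta(\G)$.

\begin{definition}[Sliding pair]
Let $d=3$. Two distinct vertices $a,b$ form a \emph{sliding pair} if $\delta(\G)=6$ and $\{a,b\}\subseteq S_i$ for every defective vertex $i$.
\end{definition}

\begin{theorem}[Weakly admissible orientations]\label{thm:weak}
Let Assumption~\ref{as} hold.
\begin{enumerate}[(a)]
\item For $d=2$, $\G$ is weakly admissible if and only if $\delta(\G)\le3$.
\item For $d=3$, $\G$ is weakly admissible if and only if $\delta(\G)\le6$, there is at most one leader, and there is no sliding pair.
\end{enumerate}
\end{theorem}

Sufficiency comes from a statement about pinning a rigid body with sliders. The slider directions $U_i$ are determined by the points, so they cannot be treated as independent generic subspaces.

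\begin{lemma}\label{lem:pin}
Let $d\in\{2,3\}$, and let $J$ be a set of defective vertices in an orientation of any simple graph, with $\sum_{i\in J}\delta_i=D$. If $d=3$, suppose that $J$ contains at most one leader and that $|\bigcap_{i\in J}S_i|\le1$. Then, for generic $p$, the only infinitesimal isometry $u$ with $u(p_i)\in U_i$ for all $i\in J$ is $u=0$.
\end{lemma}

Its proof occupies Appendix~\ref{app:pin}.

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Suppose that $\Phi$ is onto. Then $\delta(\G)\le D$. There cannot be two leaders $i,j$, since every $u\in M$ satisfies $\langle u_i-u_j,p_i-p_j\rangle=0$. If $a,b$ were a sliding pair, then $\Phi$ would be a map between spaces of dimension six with the translation by $p_a-p_b$ in its kernel. So the conditions are necessary.

Conversely, assume the conditions, and let $J$ be the set of defective vertices. If $\delta(\G)<D$, enlarge $J$ by $D-\delta(\G)$ new vertices of defect one, each pointing to its own $d-1$ further new vertices, which are not put in $J$. The hypotheses of Lemma~\ref{lem:pin} now hold. The map from infinitesimal isometries to $\bigoplus_{i\in J}\R^d/U_i$ is therefore injective, and hence bijective. Discarding the new summands shows that $\Phi$ is onto.
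\end{proof}

\subsection{Admissibility for generic gains}

Let $r_d(F)$ be the rank of $R_F$ at a generic target. This is the rank function of the $d$-dimensional rigidity matroid.

\begin{definition}[Core]
A \emph{core} of $\G$ is a spanning subgraph that is minimally $d$-rigid and weakly admissible.
\end{definition}

A core $B$ has $N$ edges, so $\sum_i(d-\deg_B^+(i))=D$. It also has $\delta(B)\le D$, by \eqref{eq:Phi}. Hence its out-degrees are at most $d$ and its defect is exactly $D$. By Theorem~\ref{thm:weak}, the cores for $d=2$ are precisely the minimally rigid spanning subgraphs with out-degrees at most two. For $d=3$ they are those with out-degrees at most three, at most one leader and no sliding pair.

\begin{theorem}[Admissible orientations for generic gains]\label{thm:core}
Under Assumption~\ref{as}, the following are equivalent:
\begin{enumerate}[(a)]
\item $\G$ is admissible for some positive gains;
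\item $\G$ is strongly admissible for generic positive gains;
\item $\G$ has a core.
\end{enumerate}
If $d\in\{2,3\}$, they are also equivalent to:
\begin{enumerate}[(a)]
\setcounter{enumi}{3}
\item $\G$ satisfies the conditions of Theorem~\ref{thm:weak}, and
\begin{equation}\label{eq:hall}
r_d(\E^+(Y))\ge d|Y|-D\quad\text{for all }Y\subseteq\V.
\end{equation}
\end{enumerate}
If $d=2$, they are equivalent to \eqref{eq:hall} alone.
\end{theorem}

We use Edmonds' matroid intersection theorem \cite{Edmonds}: for two matroids on $\E$ with rank functions $r$ and $r'$, the largest size of a common independent set is $\min_{F\subseteq\E}\bigl(r(F)+r'(\E\setminus F)\bigr)$.

\begin{proof}[Proof of Theorem~\ref{thm:core}]
At generic targets, $\det Z|_T$ is the sum of the $N\times N$ principal minors of $Z$. That is,
\begin{equation}\label{eq:expand}
\det Z|_T=\sum_{|B|=N}\det\bigl(R_B\dR_B^\top\bigr)\prod_{e\in B}w_e .
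\end{equation}
The determinant indexed by $B$ is a nonzero polynomial in $p$ exactly when $B$ is a core. So (a) implies (c). If there is a core, fix a generic $p$. Then \eqref{eq:expand} is a nonzero polynomial in $w$, and $\G$ is admissible for all gains outside its zero set. Theorem~\ref{thm:strong} gives (b), which plainly implies (a).

Now let $d\in\{2,3\}$. If $B$ is a core, then $\G$ is weakly admissible, because adding edges can only enlarge $U$. Also, $B\cap\E^+(Y)$ is independent and has at least $N-d(n-|Y|)=d|Y|-D$ edges. So (c) implies (d).

Assume \eqref{eq:hall}. Let $r'$ be the rank function of the partition matroid whose independent sets have all out-degrees at most $d$. Given $F\subseteq\E$, let $Y$ be the set of vertices with fewer than $d$ out-edges outside $F$. Then
\begin{align*}
r_d(F)+r'(\E\setminus F)&=r_d(F)+|\E^+(Y)\setminus F|+d(n-|Y|)\\
&\ge r_d(\E^+(Y))+d(n-|Y|)\ge N.
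\end{align*}
By Edmonds' theorem there is a minimally rigid spanning subgraph $B$ with out-degrees at most $d$. For $d=2$ it is a core, which completes the planar case.

Let $d=3$, assume (d), and suppose that $B$ is not a core. We repair it by one exchange. Since $\G$ is weakly admissible and $B$ is not, some vertex $i$ that is defective in $B$ is the tail of an edge $e\in\E\setminus B$. Let $C$ be the unique circuit of the rigidity matroid in $B+e$. For every $f\in C$, the graph $B'=B+e-f$ is minimally rigid, with out-degrees at most three and defect six. By Theorem~\ref{thm:weak}, there are two cases.

\emph{$B$ has two leaders.} They are its only defective vertices, so $i$ is one of them. For any $f\in C\setminus\{e\}$, the nonzero defects of $B'$ are $3$, $2$ and $1$. A graph with a leader has no sliding pair, so $B'$ is a core.

\emph{$B$ has a sliding pair $a,b$.} At most one of $a,b$ is defective in $B$, since there are no directed cycles of length two, and its defect is at most two. So at least four vertices $j\notin\{a,b\}$ have $S_j=\{j,a,b\}$ in $B$.

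We claim that some $f\in C$ has a tail $k$ with $\{a,b\}\not\subseteq S_k$ in $B'$. Otherwise no edge of $C$ has head $a$ or $b$, and every tail $k$ of an edge of $C$ has $\{a,b\}\subseteq S_k$ in $B+e$. Then each of $a,b$ is the tail of at most two edges of $C$, and every other vertex of at most one. If $C$ covers $c$ vertices, this gives $|C|\le c+2$. However, all degrees in $C$ are at least four, because any three edge vectors at a vertex are generically independent. Thus $c\ge5$ and $|C|\ge2c$, a contradiction.

Choose $f$ and $k$ as in the claim. At least two of the four vertices $j$ differ from $i$ and $k$, and these keep $S_j=\{j,a,b\}$ in $B'$. They carry two units of defect, so $B'$ has at most one leader. They also show that $a,b$ is the only possible sliding pair of $B'$. This pair is excluded by $k$, which is defective in $B'$. Hence $B'$ is a core.
\end{proof}

\subsection{Prescribed gains}

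For special gains, the terms of \eqref{eq:expand} might cancel. We identify a class in which they cannot.

\begin{definition}[Lean orientation]
$\G$ is \emph{lean} if $\delta(\G)\ge D$ and every vertex on a directed cycle has out-degree at most $d$.
\end{definition}

Every core is lean. So is every acyclic orientation, since the last $d$ vertices of a topological order have total defect at least $D$.

\begin{theorem}[Independence of the gains]\label{thm:lean}
Let Assumption~\ref{as} hold, and suppose that $\G$ is lean or that its underlying graph is minimally $d$-rigid. If $\G$ has a core, then it is strongly admissible for all positive gains. Otherwise it is admissible for none.
\end{theorem}

For $d\in\{2,3\}$, condition (d) of Theorem~\ref{thm:core} therefore characterizes the admissible and the strongly admissible orientations in this class for unit gains. In these dimensions, this extends the acyclic characterization \cite[Thm.~IV.11]{TZDS}. The next lemma is a variant of the vertex flag argument of \cite{TZDS}.

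\begin{lemma}\label{lem:lean}
Let $\G$ be lean, with a core $B$. At generic targets and for all positive gains, each eigenvalue of $Z|_T$ is a positive real number or an eigenvalue of $Z_B$.
\end{lemma}

\begin{proof}
Deleting edges cannot lower a defect, and $\delta(\G)\ge D=\delta(B)$. So each vertex has the same defect in $\G$ and in $B$. It follows that both graphs have the same space $U$, and that $B$ contains every edge whose tail has out-degree at most $d$ in $\G$.

Since $B$ is a core, $\R^{dn}=U\oplus M$. As $\IM L\subseteq U$, the map $Z|_T$ is similar to $L|_U$, and likewise $Z_B$ is similar to $L_B|_U$. By \eqref{eq:L}, both $L|_U$ and $L_B|_U$ are block triangular with respect to the strong components of $\G$. For a component with more than one vertex, their diagonal blocks agree, because $B$ contains all edges with tail in that component. For a component $\{i\}$, the block of $L|_U$ is $\sum_{j:\,i\to j}w_{ij}(p_i-p_j)(p_i-p_j)^\top$, which is positive definite on $U_i$.
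\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lean}]
Without a core, Theorem~\ref{thm:core} applies. If $\G$ is minimally rigid and has a core, then it equals that core and is lean. So let $\G$ be lean with a core $B$. The matrix $Z_B=R_B\dR_B^\top W_B$ is invertible at generic targets, whatever the gains. Lemma~\ref{lem:lean} gives admissibility, and Theorem~\ref{thm:strong} gives strong admissibility.
\end{proof}

In dimension three, Theorem~\ref{thm:lean} does not extend to all orientations.

\begin{example}[A core does not suffice for unit gains]\label{ex:unit}
\normalfont
Let $d=3$. Start from the triangle $a_2\to a_1$, $a_3\to a_1$, $a_3\to a_2$. For $k=1,\dots,12$, add vertices $x_k,y_k,z_k,b_k,c_k$ and the edges
\begin{gather*}
x_k\to y_k\to z_k\to x_k,\qquad x_k,y_k,z_k\to a_1,b_k,\\
b_k\to a_2,a_3,c_k,\qquad c_k\to a_2,a_3,x_1,\dots,x_{12}.
\end{gather*}
Deleting the edges $c_k\to x_l$ with $l\ne k$ leaves a graph $B$ with $63$ vertices and $183=3\cdot63-6$ edges.

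To see that $B$ is rigid, take a generic target and a vector in $\ker R_B$ that vanishes on $a_1,a_2,a_3$. The set $\{a_1,b_k,x_k,y_k,z_k\}$ spans $K_5$ minus an edge, which is rigid, so the distance from $b_k$ to $a_1$ is preserved to first order. Together with its edges to $a_2$ and $a_3$, this fixes $b_k$. Then $c_k$, $x_k$, $y_k$ and $z_k$ in turn have three fixed neighbors. The nonzero defects of $B$ are $3,2,1$, so $B$ is a core.

Now take unit gains and a generic target, translated so that $p_{a_1}=0$. For $\theta\in\R^{12}$, let
\[
u_v=\theta_k\,p_{b_k}\times p_v\quad\text{for }v\in\{x_k,y_k,z_k\},
\]
and let $u_v=0$ at all other vertices. Only the edges $c_l\to x_k$ contribute to \eqref{eq:L}. Since $u_{x_k}\perp p_{x_k}$,
\[
(Lu)_{c_l}=-\sum_k\langle p_{c_l},u_{x_k}\rangle(p_{c_l}-p_{x_k}).
\]
This vanishes for all $l$ if $\sum_ku_{x_k}=0$ and $\sum_kp_{x_k}u_{x_k}^\top=0$. The last matrix always has trace zero, so these are at most eleven independent linear conditions on $\theta$. A nonzero solution gives a nonzero $u\in\ker L$. It vanishes on a triangle, so $u\notin M$, and $\bar L$ is singular.

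Thus this orientation is strongly admissible for generic gains, but it is not admissible for unit gains. Since $B$ is admissible for unit gains, adding edges can destroy admissibility.\hfill$\lozenge$
\end{example}

\subsection{Relation to persistence}

For $d\in\{2,3\}$, an orientation of a minimally rigid graph is persistent if and only if its out-degrees are at most $d$. In space, a persistent graph is structurally persistent if and only if it has at most one leader \cite{Hendrickx,Yu07}. So in the plane the cores are the minimally persistent spanning subgraphs, in agreement with the nonsingularity results of \cite{Yu09,Summers}. In space, structural persistence is not enough.

\begin{example}[Structurally persistent but not weakly admissible]
\normalfont
Let $d=3$. Take vertices $a,b,v_1,\dots,v_7$, the edge $a\to b$, the edges $v_t\to a,b$ for odd $t$, and the edges $b\to v_t$ and $v_t\to a,v_{t-1},v_{t+1}$ for even $t$. The underlying graph is built from the triangle $a,b,v_1$ by adding vertices of degree three, so it is minimally rigid. All out-degrees lie between one and three, so the orientation is structurally persistent. Its defective vertices are $a,v_1,v_3,v_5,v_7$, and $a,b$ is a sliding pair. Hence $Z$ is singular for every target and every choice of gains.\hfill$\lozenge$
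\end{example}

We point out one discrepancy with \cite{TZDS}. The planar orientation in \cite[Ex.~IV.15]{TZDS} is reported to be stable, and is described as having $10=2n-2$ edges and two vertices of out-degree three. Any such orientation has $\rk\dR\le8<9=N$, so it is not weakly admissible. That description therefore appears to contain an error. We do not use the example.

\section{Stable Targets in the Plane}

Admissibility was introduced as a necessary condition for stability. In the plane we can prove a converse, by constructing stable targets.

\begin{theorem}[Open sets of stable targets]\label{thm:stable}
Let Assumption~\ref{as} hold with $d=2$.
\begin{enumerate}[(a)]
\item Condition \eqref{eq:hall} holds if and only if, for some positive gains, the controller \eqref{eq:ctrl} is locally exponentially stable on a nonempty open set of targets.
\item Suppose that $\G$ is lean or that its underlying graph is minimally rigid. If $\G$ is admissible, then there is a nonempty open set of targets at which \eqref{eq:ctrl} is locally exponentially stable for all positive gains.
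\end{enumerate}
\end{theorem}

The main step is the case of a single core.

\begin{lemma}\label{lem:axes}
Let $d=2$, and let $B$ be a core. There is a nonempty open set $\Omega$ of targets at which $Z_B$ is positive stable for all positive gains.
\end{lemma}

We use a theorem of Frank \cite{Frank}, stated here with the edges reversed. If all out-degrees of a directed graph are at most $k$, and every nonempty vertex set $X$ spans at most $k(|X|-1)$ edges, then the edges can be partitioned into $k$ forests, each with out-degrees at most one. The recursive placement below follows the idea of Tay's proof of Laman's theorem \cite{Tay}.

\begin{proof}[Proof of Lemma~\ref{lem:axes}]
Every vertex set $X$ with $|X|\ge2$ spans at most $2|X|-3$ edges of $B$. Let $B=F_1\cup F_2$ be a partition given by Frank's theorem.

We claim that, for every $\varepsilon>0$, each nonempty $X\subseteq\V$ can be placed at distinct points so that the edges of $F_c$ inside $X$ make an angle less than $\varepsilon$ with the $c$th coordinate axis, for $c=1,2$. Use induction on $|X|$. If $|X|\ge2$, the count shows that one of the forests, say $F_1$, does not connect $X$. Split $X$ into two nonempty parts with no edge of $F_1$ between them. Place both parts by induction, and translate one of them far along the second axis. This proves the claim.

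For such a placement of $\V$ and an edge $e=ij\in F_c$, write $p_i-p_j=\sigma_eg_e$, where $\sigma_e\ne0$ and $g_e$ is a unit vector close to the $c$th basis vector. With $\Sigma=\diag(\sigma_e)$, we have $R_B\dR_B^\top=\Sigma H\Sigma$, where
\[
H_{ef}=\begin{cases}
\phantom{-}\langle g_e,g_f\rangle&\text{if $e$ and $f$ have the same tail},\\
-\langle g_e,g_f\rangle&\text{if the head of $e$ is the tail of $f$},\\
\phantom{-}0&\text{otherwise}.
\end{cases}
\]
As $\varepsilon\to0$, $H$ tends to a matrix $H_0$ with unit diagonal. Each forest has out-degrees at most one, so an off-diagonal entry $(H_0)_{ef}$ is nonzero only if $f$ follows $e$ on a directed path in one of the forests. Hence $H_0$ is upper triangular for a suitable order of the edges.

Let $\Lambda=\diag(t,t^2,\dots,t^N)$. For small $t>0$, the matrix $\Lambda^{-1}H_0\Lambda$ is close to the identity, so $H_0\Lambda^2+\Lambda^2H_0^\top\succ0$. Fix such a $t$. Then
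\[
H\Lambda^2+\Lambda^2H^\top\succ0
\]
at a placement with $\varepsilon$ small enough, and on a neighborhood $\Omega$ of it. For any positive gains put $P=\Lambda^2W_B^{-1}\succ0$. Diagonal matrices commute, so on $\Omega$
\[
Z_BP+PZ_B^\top=\Sigma\bigl(H\Lambda^2+\Lambda^2H^\top\bigr)\Sigma\succ0 .
\]
By Lyapunov's criterion, $Z_B$ is positive stable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
If $\G$ has a core $B$, let $\Omega$ be given by Lemma~\ref{lem:axes}. We remove a proper algebraic set from $\Omega$, so that \cite[Thm.~II.7]{TZDS} and, for lean $\G$, Lemma~\ref{lem:lean} apply throughout $\Omega$. This set does not depend on the gains.

Under the hypotheses of (b), $\G$ has a core by Theorem~\ref{thm:core}, and it is lean. Lemmas~\ref{lem:lean} and~\ref{lem:axes} show that $Z|_T$ is positive stable on $\Omega$ for all positive gains.

For (a), stability on an open set implies admissibility, and hence \eqref{eq:hall}. Conversely, \eqref{eq:hall} gives a core $B$. Fix $p\in\Omega$, and put gain $1$ on $B$ and gain $\varepsilon$ on the other edges. At $\varepsilon=0$, the map $\bar L$ is similar to $Z_B$, and so it is positive stable. By continuity it stays positive stable for a small $\varepsilon>0$, and then for all targets near $p$.
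\end{proof}

\section{Further directions}

The main case not settled here is that of unit gains on orientations that are neither lean nor minimally rigid. We do not know whether, in the plane, \eqref{eq:hall} implies admissibility for all positive gains. In space, Example~\ref{ex:unit} shows that a unit-gain criterion has to take account of agents that sense the same large set of neighbors.

For $d\ge4$, Theorem~\ref{thm:core} reduces admissibility for generic gains to rigidity and the surjectivity of \eqref{eq:Phi}, and an explicit version of Lemma~\ref{lem:pin} is what is missing. It also remains open whether every core has a stable target when $d\ge3$. The proof of Lemma~\ref{lem:axes} relies on the planar edge count.

\appendices

\section{Proofs of Lemmas \ref{lem:root} and \ref{lem:line}}\label{app:root}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
If there is no such vertex, then there are two strong components $X_1,X_2$ that no edge leaves. Let $X=X_1\cup X_2$, let $\pi$ be the restriction of node vectors to $X$, and let $L_X$ be the node operator of the subgraph induced on $X$. By \eqref{eq:L}, $\pi L=L_X\pi$.

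At a generic target $\bar L$ is onto, so $M+\IM L=\R^{dn}$. Hence $\pi M+\IM L_X=\R^{d|X|}$, and $\dim\ker L_X\le\dim\pi M$. Since $\pi M\subseteq\ker L_X$, these two spaces are equal. Now choose $i\in X_1$ and $j\in X_2$, and let $u$ equal $p_i-p_j$ on $X_1$ and zero on $X_2$. Then $u\in\ker L_X$. But $\langle u_i-u_j,p_i-p_j\rangle\ne0$, so $u\notin\pi M$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:line}]
The nonzero eigenvalues of $Z_1(s)$, with multiplicities, are those of the one-dimensional node operator. By \eqref{eq:L}, this is the Laplacian of $\G$ with the positive weights $w_{ij}(s_i-s_j)^2$. When some vertex is reachable from every vertex, zero is an algebraically simple eigenvalue of such a Laplacian, and the other $n-1$ eigenvalues have positive real part \cite{RenBeard}.

So $Z_1(s)$ has $n-1$ nonzero eigenvalues. Its rank is at most $n-1$, because this is true of the one-dimensional rigidity matrix. Thus every Jordan block of $Z_1(s)$ for the eigenvalue zero has size one, which gives the bound on the resolvent.
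\end{proof}

\section{Proof of Lemma \ref{lem:pin}}\label{app:pin}

The conditions $u(p_i)=\sum_{j:\,i\to j}\lambda_{ij}(p_j-p_i)$, for $i\in J$, form a square linear system in $u$ and the $\lambda_{ij}$, with coefficients polynomial in $p$. It is therefore enough to find one configuration at which this system has only the zero solution. We often use that $i\to j$ implies $i\notin S_j$.

\subsection{The plane}

If $J$ contains a leader $l$, then $u$ is a rotation about $p_l$. The other vertex $i$ of $J$ has one out-neighbor $j$, and $p_j-p_i$ is generically not orthogonal to $p_i-p_l$. So $u=0$.

Otherwise $J$ has three vertices, each with one out-edge. Let $\ell_i$ be the line through $p_i$ orthogonal to the out-edge of $i$. A nonzero solution exists only if the three lines are concurrent or parallel. If $J$ spans a directed triangle, they are neither when the triangle is equilateral. If it does not, some $i\in J$ is not an out-neighbor of the other two. Their lines generically meet in one point $z$, which does not depend on $p_i$. If $i\to j$, then $\langle p_i-z,p_i-p_j\rangle\ne0$ for generic $p_i$, so $z\notin\ell_i$.

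\subsection{Adding one vertex in space}

From now on $d=3$, and we write $u(x)=\omega\times x+b$. We claim that, for linearly independent infinitesimal isometries $u,u'$ and any $z\in\R^3$,
\begin{equation}\label{eq:star}
\det\bigl(u(x),u'(x),x-z\bigr)\not\equiv0 .
\end{equation}
Suppose not, and move the origin to $z$. The cubic part of the determinant is $\|x\|^2\det(\omega,\omega',x)$, so $\omega$ and $\omega'$ are dependent. After a change of basis in $\spn\{u,u'\}$, we have $\omega'=0$ and $b'\ne0$. The quadratic part is then $\langle\omega,b'\rangle\|x\|^2-\langle\omega,x\rangle\langle b',x\rangle$. It vanishes identically only if $\omega=0$. What remains is $\det(b,b',x)$, which is nonzero because $b$ and $b'$ are independent. This proves \eqref{eq:star}.

Let $K$ be a space of infinitesimal isometries, and fix $z$ and $g\ne0$ in $\R^3$. For generic $x$, \eqref{eq:star} has two consequences.
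\begin{enumerate}[(i)]
\item If $\dim K\ge2$, then $u(x)\in\spn\{x-z\}$ defines a subspace of codimension two in $K$.
\item If some element of $K$ is not a multiple of the constant field $g$, then $u(x)\in\spn\{x-z,g\}$ defines a subspace of codimension one in $K$.
\end{enumerate}
For (ii), take $u'=g$ in \eqref{eq:star}.

\subsection{The case in which $J$ spans no directed cycle}

Order $J$ so that each vertex comes after its out-neighbors in $J$, with the leader first if there is one. Let the coordinates of $p$ be algebraically independent, and impose the conditions $u(p_i)\in U_i$ in this order. We show that the condition at $i$ lowers the dimension of the solution space by $\delta_i$.

Let $K$ be the solution space of the earlier conditions. It does not depend on $p_i$, and by induction $\dim K$ is the total defect of $i$ and the later vertices. For a leader the assertion is clear, and for $\delta_i=2$ it is (i). If $S_i=\{i,j,k\}$, it follows from (ii), unless $K$ is spanned by the translation $p_k-p_j$. In that case $i$ is the last vertex, and $p_k-p_j\in U_h$ for all $h\in J$. Each $U_h$ is a proper subspace that depends only on the points of $S_h$, so $j,k\in S_h$ for all $h\in J$. This contradicts the hypothesis.

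\subsection{The case in which $J$ spans a directed cycle}

If all defects in $J$ equal two, then $J$ is a directed triangle $1\to2\to3\to1$, and $u(p_i)=\lambda_i(p_{i+1}-p_i)$, with indices modulo three. For an equilateral triangle, preservation of the edge lengths gives $\lambda_i+\lambda_{i+1}/2=0$ for all $i$. So all $\lambda_i$ vanish and $u=0$.

In the remaining cases we will partition $J$ into sets $J_0$ and $J_1$, each of total defect three, with no leader in $J_1$. Given such a partition and a generic configuration $q$, put $p_v=q_v$ for $v\in J_1$, and $p_v=\varepsilon q_v$ for all other vertices. As $\varepsilon\to0$, each $U_i$ tends to a subspace $E_i$ of the same dimension. If $S_i\subseteq J_1$, then $E_i=U_i$. Otherwise $E_i$ is spanned by
\[
\{q_v:v\in S_i\cap J_1\}\cup\{q_v-q_{v'}:v,v'\in S_i\setminus J_1\}.
\]
The limiting conditions are $b\in E_i$ for $i\in J_0$, and $\omega\times q_i+b\in E_i$ for $i\in J_1$. If they have only the zero solution, the same is true for small $\varepsilon>0$. It is therefore enough to prove, for generic $q$, that
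\begin{gather}
\omega\times q_i\in E_i\text{ for all }i\in J_1\ \Longrightarrow\ \omega=0,\label{eq:far}\\
\bigcap_{i\in J_0}E_i=\{0\}.\label{eq:near}
\end{gather}

Statement \eqref{eq:far} holds for every such partition. If $J_1$ is a directed triangle, then $E_i=\spn\{q_i,q_{i+1}\}$. For orthonormal $q_1,q_2,q_3$ the conditions read $\omega\perp q_{i+1}$, and they force $\omega=0$. So they also do for generic $q$. Otherwise $J_1$ spans no directed cycle, and we order it as in the previous subsection. Each $E_i$ has the form $\spn\{q_i-z\}$ or $\spn\{q_i-z,g\}$, with $z$ and $g$ independent of $q_i$. Start from the three-dimensional space of rotations about the origin. It contains no nonzero constant field, so (i) and (ii) apply at every step.

It remains to choose $J_0$ so that \eqref{eq:near} holds. We use repeatedly that, if $v\notin S_i$, then $E_i$ contains neither $q_v$ nor any difference $q_v-q_{v'}$ with $v'\ne v$.

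\emph{Case 1: $J$ contains a leader $l$.} Take $J_0=\{l\}$. Then $E_l=\{0\}$.

\emph{Case 2: the defects in $J$ are one and two, and both occur.} Suppose first that some vertex $i\in J$ of defect two points to a vertex $j\in J$ of defect one. Take $J_0=\{i,j\}$. Then $E_i=\spn\{q_i-q_j\}$ and $i\notin S_j$, which gives \eqref{eq:near}.

Suppose that there is no such edge. A directed cycle in $J$ through a vertex of defect two would then consist of at least three such vertices, which is impossible in this case. So the cycle consists of at least three vertices of defect one. Hence $J$ has exactly one vertex $i$ of defect two, and its out-neighbor $j$ is not in $J$. By hypothesis, some $k\in J$ has $\{i,j\}\not\subseteq S_k$. Take $J_0=\{i,k\}$. Again $E_i=\spn\{q_i-q_j\}$ is not contained in $E_k$.

\emph{Case 3: all defects in $J$ equal one.} Let $J_0$ be the vertex set of a directed path $1\to2\to3$ in $J$. The vertices $1$ and $2$ have at most one common out-neighbor. If they have one in $J$, we choose it as vertex $3$. This ensures that
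\begin{equation}\label{eq:choice}
S_1\cap S_2\cap J_1=\emptyset .
\end{equation}
Since $2\notin S_3$, the vector $q_2-q_3$ lies in $E_2$ but not in $E_3$. So $\ell=E_2\cap E_3$ is a line, and we must show that $\ell\not\subseteq E_1$.

Suppose that $1\notin S_3$. Write $S_1=\{1,2,a\}$, so that $E_1=\spn\{q_1-q_2,g\}$, where $g=q_a$ if $a\in J_1$ and $g=q_a-q_2$ otherwise. In the first case $g\notin E_2$ by \eqref{eq:choice}. In the second case $g\notin E_3$, because $2\notin S_3$. So $g\notin\ell$. If $\ell\subseteq E_1$, then $E_1=\ell+\spn\{g\}$. This plane does not depend on $q_1$, so it cannot contain $q_1-q_2$, a contradiction.

Suppose finally that $1\in S_3$. Then $J_0$ is a directed triangle, and $S_i=\{i,i+1,a_i\}$ with $a_i\notin J_0$. If $a_1=a_2=a_3$, this vertex is not in $J_1$, by \eqref{eq:choice}. The planes $E_1,E_2,E_3$ are then parallel to three faces of the tetrahedron $q_1q_2q_3q_{a_1}$, and \eqref{eq:near} holds. Otherwise we relabel cyclically so that $a_1\notin\{a_2,a_3\}$. As before, $\ell=E_2\cap E_3$ is a line, and $q_1-q_2\notin\ell$ because $1\notin S_2$. If $\ell\subseteq E_1$, then $E_1=\ell+\spn\{q_1-q_2\}$ does not depend on $q_{a_1}$. This is impossible, since $E_1$ contains $q_{a_1}$ or $q_{a_1}-q_1$. So \eqref{eq:near} holds in every case.\hfill$\qed$

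\end{document}
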